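# Basis Preconditioning for Convex Functions with Normal-Matrix Hessians, and Submodular Minimization in Polynomial Time and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal matrix $AD^2A^T$ can be preconditioned by a basis of $A$, with a condition bound independent of $D$. We prove that the same is true of every convex function on $\Re^m$ whose Hessian, in the sense of distributions, has this form everywhere. The function need not be smooth, and $D$ may vary arbitrarily from point to point. Every bounded level set above the minimum is rounded by a basis preconditioner to within a factor polynomial in $m$ alone. The proof uses the finite propagation speed of a wave inequality. We then minimize such a function over a cube, assuming that it is Lipschitz, that it is given by a first-order oracle, and that $A$ is a known integer $m\times n$ matrix containing the unit vectors, with entries bounded by $U$. Our deterministic algorithm reaches relative accuracy $\epsilon$ in time polynomial in $n$ and $\log(U/\epsilon)$, using $O(m\log(nU/\epsilon))$ bits of memory. As a consequence, an integer-valued submodular function on $m$ elements, with values bounded by $M$, can be minimized exactly in time polynomial in $m$ and $\log M$ using $O(m\log m+\log M)$ bits. The earlier polynomial algorithms known to us use memory at least quadratic in $m$. The degrees of our polynomial time bounds are high.

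**Key words.** maximum weight basis preconditioner, normal matrix, nonsmooth convex optimization, memory complexity, submodular function minimization, convex quadratic programming

**AMS subject classifications.** 52A41, 65F35, 68Q25, 90C25, 90C27

## 1. Introduction

This paper extends basis preconditioning from linear systems to a class of nonsmooth convex functions. It uses the extension to minimize these functions in polynomial time while storing only a constant number of vectors. We study

$$f^*:=\min\{f(y):\ y\in\mathcal P\},\tag{1}$$

where $\mathcal P\subseteq\Re^m$ is a polyhedron and the convex function $f$ is available only through an oracle. We are given a matrix $A\in\Re^{m\times n}$ whose columns include the facet normals of $\mathcal P$, and we are told that

$$\nabla^2f(y)=AD(y)^2A^T\quad\text{for some diagonal matrix }D(y).\tag{2}$$

Nothing is known about $D(y)$. It may vanish on open sets and be singular along kinks of $f$, since (2) is meant in the sense of distributions. The class includes duals of convex quadratic programming (CQP) problems, support functions of polytopes with known edge directions, and the Lovász extension of every submodular function.

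For a constant $D$, matrices of the form (2) arise in interior-point methods. The maximum weight basis (MWB) preconditioner for them is due to Vaidya [27], Resende and Veiga [24], and Oliveira and Sorensen [22]. Monteiro, O'Neal, and Tsuchiya [20] bounded the resulting condition number in terms of $A$ alone. Lu, Monteiro, and O'Neal [18] brought the Newton system of CQP into this form by augmenting $A$, and so obtained a path-following method with a uniformly bounded number of inner iterations per step. In these works the basis preconditions one quadratic model at a time. The model is built from explicit data, and a barrier function makes it locally accurate.

The aim behind such methods is to converge at the rate of a polynomial algorithm without storing a dense matrix. Woodworth and Srebro [28] posed a precise form of this question for the oracle model. The subgradient method stores $O(m\log(1/\epsilon))$ bits but needs a number of queries polynomial in $1/\epsilon$. Cutting-plane methods need only polynomially many queries in $m$ and $\log(1/\epsilon)$, but their memory is quadratic in $m$. Marsden et al. [19] showed that linear memory and optimal query complexity cannot be had together. For feasibility problems, Blanchard [2] showed that deterministic algorithms with memory $m^{2-\Omega(1)}$ need $(1/\epsilon)^{\Omega(1)}$ queries over a wide range of $\epsilon$; see also [29]. The recursive method of [3] attains linear memory with a query bound exponential in $m$. For explicitly given linear programs, low-memory interior-point methods appear in [15, 16].

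We prove three results.

1. Under (2), every bounded level set above the minimum becomes well rounded after preconditioning by a suitable basis of $A$ (Theorem 2.2 and Corollary 2.3). The bound depends only on $m$. More generally, if the Hessians of $f$ lie in a closed convex cone, then every such level set is approximated by an ellipsoid whose matrix lies in that cone.
2. If $\mathcal P$ is a cube, $f$ is Lipschitz, and $A$ is integral with entries bounded by $U$, then (1) can be solved in time polynomial in $n$ and $\log(U/\epsilon)$ with $O(m\log(nU/\epsilon))$ bits (Theorem 3.1). When $n$ and $U$ are polynomial in $m$ and $\epsilon\le1/m$, this is the order of the space taken by one $\epsilon$-accurate point.
3. An integer-valued submodular function with values bounded by $M$ can be minimized exactly in time polynomial in $m$ and $\log M$ with $O(m\log m+\log M)$ bits (Theorem 3.5). This is the space needed for a constant number of orderings and function values.

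We know of no earlier polynomial algorithm for submodular minimization with subquadratic memory. The ellipsoid and cutting-plane algorithms [7, 14] store a matrix of order $m$. The combinatorial algorithms [8, 26] store on the order of $m$ orderings of the ground set. The scheme of Dadush, Végh, and Zambelli [5] turns a first-order method into a polynomial algorithm, but it stores a possibly dense digraph on the ground set. Subgradient methods such as [4] need little memory, but their running time is polynomial in $M$ rather than $\log M$.

The main difficulty lies in the first result. One would like to average (2) over the level set. However, $f$ may be affine inside the set, and then the average is zero. An average taken across the boundary may instead be dominated by a single steep wall. We argue differently. If, in suitable coordinates, all columns of $A$ are nearly orthogonal to some direction, then $f$ satisfies a wave inequality with that direction as time and with a small wave speed. Bounds on $f$ therefore persist for a long distance in that direction, which contradicts the boundedness of the level set.

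The other ingredients are known. Exchanging columns to increase volume goes back to Knuth [13], and is used for barycentric spanners in [1] and for interior-point preconditioners in [25]. Our inner solver is the relaxation method [21], with Polyak's rule [23] for switching between objective and constraints. Using the shape of one level set to explore the next is familiar from random-walk methods [12], which store that shape as a dense matrix. For quadratic functions, the recovery of a preconditioner from a given list of matrices is studied in [9]. For solutions of the Monge–Ampère equation, averaged Hessians are compared with the shape of sections in [6], under two-sided bounds on the Hessian determinant that are absent here.

Subsection 1.1 fixes notation. Section 2 defines the function class and states the preconditioning theorem. Section 3 presents the outer and inner iterations of the algorithm and two applications. Section 4 contains the longer proofs, and section 5 closes with some remarks.

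### 1.1. Terminology and notation

We assume throughout that $m\ge2$. The columns of $A$ are $a_1,\dots,a_n$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. A *basis* is an ordered set $\mathcal B$ of $m$ indices such that $B:=A_{\mathcal B}$ is nonsingular. The components of $B^{-1}a_j$ are indexed by $\mathcal B$. As in [18], $\varphi_A$ is the maximum of $\|B^{-1}A\|_F$ over all bases. Powers of two may have negative exponents.

Our algorithms are deterministic and have read-only access to their input. *Memory* means all other bits in use, including the current oracle query and answer but excluding the oracle's internal workspace. *Time* means bit operations plus oracle calls.

## 2. Basis preconditioners for level sets

Subsection 2.1 gives the precise meaning of (2) and some examples. Subsection 2.2 states the preconditioning theorem and derives its consequence for bases.

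### 2.1. The function class

**Definition 1.** *Let $\mathcal C$ be a closed convex cone of symmetric positive semidefinite $m\times m$ matrices. Let $\mathcal P$ be a polyhedron with nonempty interior, and let $f:\mathcal P\to\Re$ be continuous and convex. We say that $f$ has* curvature in $\mathcal C$ *if*

(a) *$\mathcal P$ is defined by finitely many (possibly no) inequalities $p^Ty\le\zeta$ with $p\neq0$ and $pp^T\in\mathcal C$, and*

(b) *$\int f\,\nabla^2\psi\in\mathcal C$ for every smooth $\psi\ge0$ with compact support in the interior of $\mathcal P$.*

For twice continuously differentiable $f$, condition (b) says that $\nabla^2f(y)\in\mathcal C$ at every interior point. Our main case is the finitely generated cone

$$\mathcal C_A:=\{AD^2A^T:\ D\text{ diagonal}\}=\Big\{\sum_jh_ja_ja_j^T:\ h\ge0\Big\}.$$

**Proposition 2.1.** *Among finite convex functions on $\Re^m$, the following hold.*

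(a) *The functions with curvature in $\mathcal C_A$ include the affine ones, and are closed under nonnegative combinations and pointwise limits.*

(b) *If $\phi:\Re\to\Re$ is convex, then $\phi(a_j^Ty)$ has curvature in $\mathcal C_A$.*

(c) *If $f$ has curvature in $\mathcal C_A$, then $z\mapsto f(Lz+b)$ has curvature in $\mathcal C_{L^TA}$.*

(d) *Suppose that $f$ is affine on each cell of a finite polyhedral subdivision, and that every facet shared by two cells is orthogonal to a nonzero column of $A$. Then $f$ has curvature in $\mathcal C_A$. This applies to the support function of any polytope whose edges are parallel to columns of $A$.*

*Proof.* Pointwise convergence of finite convex functions is locally uniform, and $\mathcal C_A$ is closed. This gives (a). Statements (b) and (c) follow by mollifying, applying the chain rule, and passing to the limit.

For (d), let $\mathcal F$ be a shared facet with unit normal $\nu_{\mathcal F}$. By continuity and convexity, the gradient jumps by $\kappa_{\mathcal F}\nu_{\mathcal F}$, with $\kappa_{\mathcal F}\ge0$, when $\mathcal F$ is crossed in the direction $\nu_{\mathcal F}$. Integration by parts gives

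$$\int f\,\nabla^2\psi=\sum_{\mathcal F}\kappa_{\mathcal F}\Big(\int_{\mathcal F}\psi\Big)\nu_{\mathcal F}\nu_{\mathcal F}^T\in\mathcal C_A.$$

For a support function, the cells are the normal cones of the vertices, and each shared facet is orthogonal to an edge. ∎

The property is preserved by restriction to a full-dimensional polyhedron whose facet normals are parallel to columns of $A$.

For example, the dual of the CQP problem in [18] can be written as the minimization of $\frac12\|E^{-1}z\|^2-b^Ty$ subject to $A^Ty+Vz\le c$. If its feasible region has an interior point, it has curvature in $\mathcal C_{\tilde A}$, where $\tilde A$ is exactly the augmented matrix of [18]. The class also contains functions with no short explicit description. The columns $e_i-e_j$ suffice for all Lovász extensions, and for the potentials $\int\max_i(y_i-c_i(x))\,d\mu(x)$ of semidiscrete optimal transport.

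### 2.2. The preconditioning theorem

Write $\mathcal K(\ell):=\{y\in\mathcal P:f(y)\le\ell\}$. If $y^*$ is a minimizer, $\gamma>0$, and $0\le\theta\le1$, then convexity gives

$$y^*+\theta\,\big(\mathcal K(f^*+\gamma)-y^*\big)\ \subseteq\ \mathcal K(f^*+\theta\gamma).\tag{3}$$

The *width* of a compact set $\mathcal K$ along $a_j$ is

$$w_j(\mathcal K):=\max\{a_j^T(y-y'):\ y,y'\in\mathcal K\}.$$

The following theorem is proved in subsection 4.1.

**Theorem 2.2.** *Assume that $f$ has curvature in $\mathcal C$, that $\ell>f^*$, and that $\mathcal K:=\mathcal K(\ell)$ is bounded. Then there is a point $\bar y$ with the following properties.*

(a) *For some positive definite $H\in\mathcal C$, the ellipsoid $\mathcal E:=\{z:z^THz\le1\}$ satisfies*

$$\bar y+\mathcal E\ \subseteq\ \mathcal K\ \subseteq\ \bar y+9m^{7/2}\,\mathcal E.$$

(b) *If $\mathcal C=\mathcal C_A$ and $A$ has no zero column, then $A$ has full row rank and*

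$$\bar y+\Big\{z:\ |a_j^Tz|\le\frac{w_j(\mathcal K)}{18m^3}\ \text{ for all }j\Big\}\ \subseteq\ \mathcal K.$$

Some power of $m$ is unavoidable in (a). The function $\|y\|_1$ has curvature in the diagonal cone, and no ellipsoid approximates its level sets within a factor below $\sqrt m$.

Given a basis $\mathcal B$, positive weights $\omega=(\omega_i)_{i\in\mathcal B}$, and a center $c$, define

$$T:=\mathrm{Diag}(\omega)B^{-1},\qquad y(u):=c+T^Tu.\tag{4}$$

The *image* of a set $\mathcal S$ is $\{u:y(u)\in\mathcal S\}$.

**Corollary 2.3.** *In the setting of Theorem 2.2(b), write $w_j:=w_j(\mathcal K)$. Suppose that $c\in\mathcal K$, that $\omega_i\ge w_i$ for $i\in\mathcal B$, and that $\|Ta_j\|\le\lambda w_j$ for all $j$. Then the image of $\mathcal K$ lies in $[-1,1]^m$ and contains a ball of radius $1/(18m^3\lambda)$.*

*With $\omega_i=w_i$, one can take $\lambda=\varphi_A$ if $\mathcal B$ is a MWB for the weights $1/w_j$. One can take $\lambda=\sqrt m$ if $\mathcal B$ maximizes $|\det B|/\prod_{i\in\mathcal B}w_i$.*

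*Proof.* For $i\in\mathcal B$ we have $a_i^T(y(u)-c)=\omega_iu_i$, which gives the first inclusion. If $\|u\|\le1/(18m^3\lambda)$, then

$$|a_j^TT^Tu|\le\|Ta_j\|\,\|u\|\le w_j/(18m^3)\quad\text{for all }j.$$

Theorem 2.2(b) now gives the ball.

The MWB is built greedily in order of increasing width. Hence $(B^{-1}a_j)_i\ne0$ implies $w_i\le w_j$, and so $\|Ta_j\|\le w_j\|B^{-1}a_j\|\le\varphi_Aw_j$.

Exchanging $i$ for $j$ multiplies $|\det B|/\prod_{i\in\mathcal B}w_i$ by $|(Ta_j)_i|/w_j$. At a maximizer, all these factors are at most 1. ∎

With the weights $1/w_j$, the matrix $T$ is the preconditioner used in [18, 20]. Corollary 2.3 is thus a nonlinear, nonsmooth counterpart of the condition bound in those papers.

## 3. A polynomial algorithm with linear memory

Subsection 3.1 describes the outer iterations in terms of two kinds of estimates. Subsection 3.2 computes these estimates with a preconditioned first-order solver. Subsection 3.3 gives the applications.

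### 3.1. Outer iteration framework

We make the following assumptions.

*Assumption 1.* $\mathcal P=[0,1]^m$ and $f$ has curvature in $\mathcal C_A$. The matrix $A$ is integral, has no zero column, and has entries bounded in absolute value by $U$. Its first $m$ columns are $e_1,\dots,e_m$.

*Assumption 2.* For all $y,y'\in\mathcal P$, we have $|f(y)|\le1$ and $|f(y)-f(y')|\le\|y-y'\|_\infty$.

Other cubes and other known bounds reduce to this case by translation and scaling. The accuracy $\epsilon$ is then measured relative to those bounds.

**Definition 2.** *A pair $(v,g)\in\Re\times\Re^m$ is a $\delta$-answer at $y\in\mathcal P$ if $|v-f(y)|\le\delta$, $\|g\|_1\le2$, and*

$$f(y')\ge v+g^T(y'-y)-\delta\qquad\forall\,y'\in\mathcal P.\tag{5}$$

Given a power of two $\delta$ and a point $y$ whose coordinates are binary fractions, the oracle returns a $\delta$-answer made of binary fractions with $O(\log(m/\delta))$ digits. A rounded function value and subgradient will do. Repeated queries need not receive the same answer.

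Fix $\epsilon\in(0,1/2]$. Let $\delta$ and $r$ be the largest powers of two such that

$$\delta\le\epsilon/64,\qquad r\le1/(144m^{7/2}).\tag{6}$$

**Definition 3.** *A state $(\ell,c,\mathcal B,\omega)$ is* valid *if $\gamma:=\ell-f^*>0$, $c\in\mathcal K(\ell)$, and the image of $\mathcal K(\ell)$ under (4) lies in $[-1,1]^m$ and contains a ball of radius $r$. A* trial pair *for this state is a pair $(\hat y,v)\in\mathcal P\times\Re$ with*

$$|v-f(\hat y)|\le\delta,\qquad v\le f^*+\gamma/8+\delta.\tag{7}$$

*A* width estimate *for $j$ at a level $\ell^+$ is a power of two lying between $w_j(\mathcal K(\ell^+))$ and $4w_j(\mathcal K(\ell^+))$.*

**Basis-preconditioned level algorithm.**

1. **Start:** Set $\ell=2$, $c=0$, $\mathcal B=(1,\dots,m)$, and $\omega=(1,\dots,1)$.
2. **Repeat**

   (a) Compute a trial pair $(\hat y,v)$. If $\ell-v\le\epsilon/2$, output $c$ and stop.

   (b) Let $\ell^+$ be the least multiple of $\delta$ that is at least $(\ell+v)/2$. Choose $c^+\in\mathcal P$ with $f(c^+)\le f(\hat y)+\delta$.

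   (c) Set $\mathcal B^+=\mathcal B$. For each $i\in\mathcal B^+$, let $\omega_i^+$ be a width estimate for $i$ at level $\ell^+$.

   (d) **For** $j=1,\dots,n$, compute a width estimate $\hat w_j$ at level $\ell^+$. If some $i\in\mathcal B^+$ satisfies
   $$\omega_i^+\,\big|(A_{\mathcal B^+}^{-1}a_j)_i\big|>2\hat w_j,$$
   then replace $i$ by $j$ in $\mathcal B^+$, set $\omega_j^+=\hat w_j$, and restart step (d). Otherwise discard $\hat w_j$ and continue.

   (e) Replace $(\ell,c,\mathcal B,\omega)$ by $(\ell^+,c^+,\mathcal B^+,\omega^+)$.

   **End (repeat)**

All estimates within one outer iteration are computed with the old state, which stays fixed until step (e). The next result is proved in subsections 4.2 and 4.3.

**Theorem 3.1.** *Under Assumptions 1 and 2, the algorithm outputs a point $c\in\mathcal P$ with $f(c)\le f^*+\epsilon$ after $O(\log(1/\epsilon))$ outer iterations. It can be implemented with*

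$$O\big(nm^9\log m\,\log(1/\epsilon)\big)$$

*oracle calls, in time polynomial in $n$ and $\log(U/\epsilon)$, and with $O(m\log(nU/\epsilon))$ bits of memory.*

### 3.2. Computing the estimates via a first-order solver

Fix a valid state. Put

$$\rho:=r/32,\qquad J:=3m/\rho^2=O(m^8).$$

A *run* starts at $u^0=0$ and performs $J$ steps. At step $k$ it forms $y^k:=y(u^k)$, selects a *cut* $p^k\in\Re^m$, and sets

$$u^{k+1}:=\Pi\big(u^k-\tfrac\rho2q^k\big),\qquad\text{where}\quad\Big\|q^k-\frac{Tp^k}{\|Tp^k\|}\Big\|\le\frac{\rho}{8\sqrt m}.\tag{8}$$

Here $\Pi$ is the projection onto $[-1,1]^m$, and $q^k:=0$ if $p^k=0$. We take the entries of every $q^k$ on one binary grid with $O(\log m)$ digits. All the iterates $u^k$ then also have $O(\log m)$ digits per entry.

If $y^k\notin\mathcal P$, the cut is always the outward normal $\pm e_i$ of a violated bound. Otherwise we obtain a $\delta$-answer $(v^k,g^k)$ at $y^k$, and select the cut by one of the two rules below.

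We say that the cut *keeps* a set $\mathcal S$ if $p^k\ne0$ and $(p^k)^T(y-y^k)\le0$ for all $y\in\mathcal S$. A violated bound keeps $\mathcal P$. Moreover, by (5), for every level $\ell'\ge f^*$,

$$v^k>\ell'+\delta\quad\Longrightarrow\quad g^k\text{ keeps }\mathcal K(\ell').\tag{9}$$

**Lemma 3.2.** *Let $\mathcal S\subseteq\mathcal K(\ell)$ have an image that contains a ball of radius $\rho$. Then in every run some cut fails to keep $\mathcal S$.*

*Proof.* Let $\bar u\in[-1,1]^m$ be the center of the ball, and suppose that every cut keeps $\mathcal S$. Since $(p^k)^T(y(u)-y^k)=(Tp^k)^T(u-u^k)$, we get

$$(Tp^k)^T(u^k-\bar u)\ge\rho\|Tp^k\|.$$

As $\|u^k-\bar u\|\le2\sqrt m$, relation (8) yields $(q^k)^T(u^k-\bar u)\ge3\rho/4$ and $\|q^k\|\le9/8$. The projection does not increase the distance to $\bar u$. Hence

$$\|u^{k+1}-\bar u\|^2\le\|u^k-\bar u\|^2-\tfrac34\rho^2+\tfrac{81}{256}\rho^2\le\|u^k-\bar u\|^2-\tfrac25\rho^2.$$

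This cannot hold for $J$ steps, because $\|u^0-\bar u\|^2\le m$. ∎

**Lemma 3.3.** *One run produces a trial pair.*

*Proof.* Use the rule $p^k=g^k$, and return the pair $(y^k,v^k)$ with the least $v^k$. There is at least one pair, since $y^0=c\in\mathcal P$. By (3), the image of $\mathcal S:=\mathcal K(f^*+\gamma/8)$ contains a ball of radius $r/8$. If every $v^k$ exceeded $f^*+\gamma/8+\delta$, then every cut would keep $\mathcal S$ by (9). This contradicts Lemma 3.2. ∎

**Lemma 3.4.** *Suppose that $\gamma\ge31\delta$ and that $\gamma^+:=\ell^+-f^*$ lies in $[\gamma/3,\gamma]$. Then, for any $j$, two runs produce a width estimate at level $\ell^+$.*

*Proof.* Write $\mathcal K^+:=\mathcal K(\ell^+)$ and $w:=w_j(\mathcal K^+)$. For each $\sigma\in\{-1,1\}$, perform a run with the following rule. If $v^k>\ell^++\delta$, set $p^k=g^k$. Otherwise *accept* $y^k$ and set $p^k=-\sigma a_j$. Let $\mu_\sigma$ be the largest value of $\sigma a_j^Ty^k$ at an accepted point.

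Let $y^\sigma$ maximize $\sigma a_j^Ty$ over $\mathcal K^+$, and put

$$\mathcal S:=y^\sigma+\tfrac18(\mathcal K^+-y^\sigma)\subseteq\mathcal K^+.$$

By (3), the image of $\mathcal K^+$ contains a ball of radius $r/3$. So the image of $\mathcal S$ contains a ball of radius $r/24\ge\rho$. Also, $\sigma a_j^Ty\ge\sigma a_j^Ty^\sigma-w/8$ on $\mathcal S$. If no accepted point reached this last value, every cut would keep $\mathcal S$. Lemma 3.2 therefore shows that some point is accepted and that $\mu_\sigma\ge\sigma a_j^Ty^\sigma-w/8$. Adding the two inequalities gives $\mu_1+\mu_{-1}\ge3w/4$.

All accepted points lie in $\mathcal K(\ell^++2\delta)$. By (3), the width of this set along $a_j$ is at most

$$(1+2\delta/\gamma^+)\,w\le(1+6/31)\,w\le6w/5.$$

Thus $\mu_1+\mu_{-1}\le6w/5$. The least power of two that is at least $\frac43(\mu_1+\mu_{-1})$ consequently lies in $[w,4w]$. ∎

### 3.3. Submodular functions and implicit CQP problems

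A function $F$ on the subsets of $\{1,\dots,m\}$ is *submodular* if

$$F(\mathcal S\cap\mathcal S')+F(\mathcal S\cup\mathcal S')\le F(\mathcal S)+F(\mathcal S')\quad\text{for all }\mathcal S,\mathcal S'.$$

For this problem we can improve on the memory bound of Theorem 3.1, because no vector of long numbers needs to be stored.

**Theorem 3.5.** *Let $F$ be an integer-valued submodular function on $m$ elements, given by an evaluation oracle. Assume that $F(\emptyset)=0$ and that $|F|\le M$ for a known integer $M\ge1$. Then a minimizer of $F$ can be found deterministically in time polynomial in $m$ and $\log M$, using $O(m\log m+\log M)$ bits of memory.*

The second application concerns CQP problems with a factored Hessian, as in [18], whose feasible region may have exponentially many facets.

**Corollary 3.6.** *Let $\mathcal X\subseteq\Re^d$ be a polytope, given by an oracle that returns an optimal vertex for any linear objective. Suppose that we have a list of $N\ge1$ vectors containing a nonzero multiple of every edge direction of $\mathcal X$. Consider*

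$$\min\{\tfrac12x^TVE^2V^Tx+b^Tx:\ x\in\mathcal X\},\tag{10}$$

*where $V$ is $d\times l$ and $E$ is positive diagonal. Assume that $V$, $E$, $b$, the listed vectors, and the vertices of $\mathcal X$ have integer entries bounded in absolute value by $U$. Then the optimal value of (10), and the vector $V^Tx^*$ common to all optimal solutions, can be computed to accuracy $\epsilon\in(0,1/2]$. The time is polynomial in $d$, $l$, $N$, and $\log(U/\epsilon)$, and the memory is $O((d+l)\log(dlNU/\epsilon))$ bits.*

When $V=I$, this approximates the optimal solution itself. Both results are proved in subsection 4.4.

## 4. Technical results

Subsection 4.1 proves Theorem 2.2. Subsections 4.2 and 4.3 prove Theorem 3.1, and subsection 4.4 treats the applications.

### 4.1. Proof of Theorem 2.2

We need two lemmas. In both, a point of $\Re^m$ is written as $(x,t)\in\Re^{m-1}\times\Re$, and $\Delta_x$ is the Laplacian in $x$. For $\beta>0$, define the open double cone

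$$\mathcal D_\beta:=\{(x,t):\ \|x\|+\beta|t|<1\}.$$

**Lemma 4.1.** *Let $h\ge0$ be smooth and convex on $\mathcal D_\beta$. Suppose that $h(x,0)\le1$ for $\|x\|<1$, and that*

$$h_{tt}\le\beta^2\Delta_xh\quad\text{on }\mathcal D_\beta.\tag{11}$$

*Then $h(0,\tau)+h(0,-\tau)\le3$, where $\tau:=1/(4m\beta)$.*

*Proof.* For $|s|+\beta|t|<1$, let $\Phi(s,t)$ be the mean of

$$\tfrac12\big[h(s\xi,t)+h(s\xi,-t)\big]$$

over the unit vectors $\xi\in\Re^{m-1}$. The function $\Phi$ is smooth and convex, and it is even in each argument. Hence $\Phi_s\ge0$ for $s\ge0$, and $\Phi_t\ge0$ for $t\ge0$ with $\Phi_t(s,0)=0$.

By Darboux's identity for spherical means [11], the corresponding mean of $\Delta_xh$ equals $\Phi_{ss}+(m-2)\Phi_s/s$ for $s>0$. Thus (11) gives

$$\Phi_{tt}-\beta^2\Phi_{ss}\le\beta^2\,\frac{m-2}{s}\,\Phi_s.\tag{12}$$

We follow the characteristic $s(t):=\frac12-\beta t$ for $0\le t\le\tau$, and define

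$$G(t):=(\Phi_t+\beta\Phi_s)(s(t),t)\ \ge0.$$

The mixed derivatives cancel when $G$ is differentiated. Using (12) and $\beta\Phi_s\le G$, we obtain

$$G'(t)=\Phi_{tt}-\beta^2\Phi_{ss}\le\frac{\beta(m-2)}{s(t)}\,G(t).$$

Therefore $s(t)^{m-2}G(t)$ is nonincreasing. Since $s(t)/s(0)\ge1-1/(2m)$, Bernoulli's inequality gives $(s(t)/s(0))^{m-2}\ge1/2$. Hence $G(t)\le2G(0)$.

The function $\Phi(\cdot,0)$ is convex with values in $[0,1]$ on $[0,1)$. So $\Phi_s(\frac12,0)\le2$, and $G(0)\le2\beta$. It follows that

$$\frac{d}{dt}\Phi(s(t),t)=\Phi_t-\beta\Phi_s\le G(t)\le4\beta.$$

Integrating over $[0,\tau]$ yields

$$\tfrac12\big[h(0,\tau)+h(0,-\tau)\big]=\Phi(0,\tau)\le\Phi(s(\tau),\tau)\le1+4\beta\tau=1+\frac1m\le\frac32.\qquad∎$$

**Lemma 4.2.** *Suppose that $f$ has curvature in $\mathcal C$ and that $f^*=0$. Suppose also that $\mathcal K:=\mathcal K(1)$ contains the unit ball about the origin and lies in the ball of radius $m$ about the origin. Put $\eta:=1/(9m^2)$. Then for every unit vector $z$ there is an $H\in\mathcal C$ with*

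$$z^THz>\eta^2\,\mathrm{tr}\,H.$$

*Proof.* Suppose that this fails for some $z$. After a rotation, $z$ is the direction of the $t$-axis. Put $\beta:=\eta/\sqrt{1-\eta^2}$, and note that $\beta<1/(8m^2)$. Our supposition says that

$$z^THz\le\beta^2\big(\mathrm{tr}\,H-z^THz\big)\qquad\forall\,H\in\mathcal C.\tag{13}$$

We first show that $\mathcal D_\beta$ lies in the interior of $\mathcal P$. Let $p^Ty\le\zeta$ be a defining inequality of $\mathcal P$, with $p=(p_x,p_t)$. Since $\mathcal P$ contains the unit ball, $\zeta\ge\|p\|$. Applying (13) to $pp^T$ gives $|p_t|\le\beta\|p_x\|$. Hence every $(x,t)\in\mathcal D_\beta$ satisfies

$$p^T(x,t)\le\|p_x\|\,(\|x\|+\beta|t|)<\|p\|\le\zeta.$$

Next, for $0<\sigma<1/2$, let $f_\sigma$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\sigma$. Define $h(y):=f_\sigma((1-2\sigma)y)$. The function $\|x\|+\beta|t|$ is $\sqrt2$-Lipschitz, so $h$ is well defined on $\mathcal D_\beta$. It is smooth, convex, and nonnegative.

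For $\|x\|<1$, the value $h(x,0)$ is an average of values of $f$ in the unit ball, and so is at most 1. By Definition 1(b), every Hessian of $h$ lies in $\mathcal C$, so (13) implies (11). Applying Lemma 4.1 and letting $\sigma\to0$, we obtain

$$f(\tau z)+f(-\tau z)\le3,\qquad\text{where }\tau=\frac1{4m\beta}>2m.$$

Thus one of the points $y'=\pm\tau z$ has $f(y')\le3/2$. If $y^*$ is a minimizer, convexity gives $\frac13y^*+\frac23y'\in\mathcal K$. Both this point and $y^*$ have norm at most $m$. Hence $\frac23\tau\le m+m/3$, that is, $\tau\le2m$. This is a contradiction. ∎

We can now prove Theorem 2.2.

*Proof.* The set $\mathcal K$ is compact and convex. It has nonempty interior because $\ell>f^*$. Adding a constant to $f$ and multiplying it by a positive scalar, we may assume that $f^*=0$ and $\ell=1$.

The hypotheses and conclusions are invariant under a nonsingular change of variables $y=\bar y+Lz$, provided that $\mathcal C$ is replaced by $L^T\mathcal CL$ and $A$ by $L^TA$. By John's theorem [10], we may therefore assume that $\mathcal K$ lies between the balls of radii $1$ and $m$ about $\bar y=0$. Lemma 4.2 then applies.

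For (a), let $\mathcal H:=\{H\in\mathcal C:\mathrm{tr}\,H=1\}$. This set is compact and convex, and it is nonempty by Lemma 4.2. Every positive semidefinite $Z$ of trace 1 satisfies $Z\succeq zz^T/m$ for some unit vector $z$. Taking the minimum over such $Z$, the minimax theorem and Lemma 4.2 give

$$\max_{H\in\mathcal H}\lambda_{\min}(H)=\min_Z\max_{H\in\mathcal H}\mathrm{tr}(HZ)\ge\eta^2/m.$$

A multiple $H$ of a maximizer thus satisfies $I\preceq H\preceq(m/\eta^2)I$. Its ellipsoid $\mathcal E$ lies in the unit ball, and $(m^{3/2}/\eta)\mathcal E=9m^{7/2}\mathcal E$ contains the ball of radius $m$.

For (b), let $z\ne0$. Apply Lemma 4.2 to $z/\|z\|$, and write the resulting matrix as $\sum_jh_ja_ja_j^T$ with $h\ge0$. Some index $j$ must satisfy

$$|a_j^Tz|>\eta\,\|a_j\|\,\|z\|\ge\frac{\eta}{2m}\,w_j(\mathcal K)\,\|z\|=\frac{w_j(\mathcal K)}{18m^3}\,\|z\|,$$

where we used $w_j(\mathcal K)\le2m\|a_j\|$. In particular, $A$ has full row rank. Moreover, every $z$ in the set displayed in (b) has $\|z\|<1$, and so belongs to $\mathcal K$. ∎

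### 4.2. Outer iteration results

The initial state is valid, since $\mathcal K(2)=[0,1]^m$ and $y(u)=u$. Its gap $\gamma$ is at most 3. The next lemma supplies the induction step.

**Lemma 4.3.** *Consider an outer iteration that begins with a valid state.*

(a) *If it stops, then $f(c)\le f^*+\epsilon$.*

(b) *If it does not stop, then $\gamma\ge31\epsilon/64\ge31\delta$, $\ \gamma/3\le\gamma^+\le2\gamma/3$, and $c^+\in\mathcal K(\ell^+)$.*

(c) *Step (d) makes at most $m\log_2(12/r)$ exchanges, and the new state is valid.*

*Proof.* If $\ell-v\le\epsilon/2$, then (7) gives $\frac78\gamma\le\epsilon/2+\delta$. Hence $\gamma\le\epsilon$, and (a) follows from $f(c)\le\ell$.

Otherwise, $v\ge f^*-\delta$ gives $\gamma\ge\ell-v-\delta>\epsilon/2-\delta\ge31\epsilon/64$. By (7) and step (b),

$$\frac\gamma3\le\frac{\gamma-\delta}2\le\gamma^+\le\frac{9\gamma}{16}+\frac{3\delta}2\le\frac{2\gamma}3.$$

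Furthermore,

$$f(c^+)\le v+2\delta\le f^*+\gamma/8+3\delta\le f^*+\gamma/3\le\ell^+.$$

This proves (b). It also shows that Lemma 3.4 applies in steps (c) and (d).

For (c), write $w_j:=w_j(\mathcal K(\ell^+))$, let $T$ be the old preconditioner, and consider

$$\Psi:=\frac{|\det(TA_{\mathcal B^+})|}{\prod_{j\in\mathcal B^+}\omega_j^+}.$$

After step (c) we have $TA_{\mathcal B^+}=\mathrm{Diag}(\omega)$. We also have $\omega_i^+\le4w_i\le8\omega_i$, because the image of $\mathcal K(\ell^+)$ lies in $[-1,1]^m$. Thus $\Psi\ge8^{-m}$ initially.

That image contains a ball of radius $r/3$. Therefore, at all times,

$$\omega_j^+\ge w_j\ge\tfrac{2r}3\,\|Ta_j\|\qquad\forall\,j\in\mathcal B^+.$$

Hadamard's inequality gives $\Psi\le(3/(2r))^m$. An exchange multiplies $\Psi$ by $\omega_i^+|(A_{\mathcal B^+}^{-1}a_j)_i|/\hat w_j$, which exceeds 2. The bound on the number of exchanges follows.

The last scan makes no exchange. So the new preconditioner $T^+$ satisfies $\|T^+a_j\|_\infty\le2\hat w_j\le8w_j$ for every $j$. Corollary 2.3 applies with $\lambda=8\sqrt m$, and gives a ball of radius $1/(144m^{7/2})\ge r$. ∎

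By part (b), there are $O(\log(1/\epsilon))$ outer iterations. By part (c), each computes $O(nm\log m)$ width estimates, and each estimate uses at most $2J=O(m^8)$ answers. This proves the correctness and the oracle bound in Theorem 3.1.

### 4.3. Time and memory

We cannot store $B^{-1}$, or even all the exact coordinates of one point $y(u)$. We compute their entries one at a time from determinants. The following lemma is standard; a faster randomized version is in [16].

**Lemma 4.4.** *Let $X$ be an integer matrix of order at most $m$, whose entries are bounded by $U$ and can be read on demand. Then $\det X$ can be computed deterministically in time polynomial in $m$ and $\log U$, with $O(m\log(mU))$ bits.*

*Proof.* Fix a prime $p>m$ and work modulo $p$. For each $i$ in turn, compute $Xe_i,X^2e_i,\dots,X^me_i$, keeping only two consecutive vectors. Add their $i$th components to running totals. This yields the traces of $X,\dots,X^m$, and Newton's identities then yield $\det X$ modulo $p$. Only $O(m)$ residues are stored.

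We have $|\det X|\le(mU)^m$. By Chebyshev's estimate, the primes between $m$ and some bound of order $m\log(mU)$ have product greater than $2(mU)^m$. Combining their residues one at a time by the Chinese remainder theorem takes $O(m\log(mU))$ bits. ∎

We now complete the proof of Theorem 3.1.

*Proof.* We check the stored data, the exact scalars, and the oracle calls in turn.

*Stored data.* The algorithm holds two states and a constant number of grid vectors from the current run. The point $\hat y$ is held through its grid vector $u$. In step (b), we obtain $c^+$ by rounding the coordinates of $\hat y$ down to multiples of $\delta$, which is admissible by Assumption 2. Thus each level has $O(\log(1/\epsilon))$ bits, each center has $O(m\log(1/\epsilon))$ bits, and each basis has $O(m\log n)$ bits.

By Assumption 2, $\mathcal K(f^*+2)=\mathcal P$. Since $\gamma^+\le2$, relation (3) shows that $\mathcal K(\ell^+)$ contains a translate of $(\gamma^+/2)\mathcal P$. Together with Lemma 4.3(b), this gives

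$$\epsilon/14\le w_j(\mathcal K(\ell^+))\le mU.\tag{14}$$

Hence every weight is a power of two whose exponent is $O(\log(mU/\epsilon))$ in absolute value.

*Exact scalars.* Consider an entry of $y(u)$, of $Tp^k$, or of $A_{\mathcal B^+}^{-1}a_j$. By Cramer's rule, it is a sum of $O(m)$ products of minors of $A$ with binary fractions of $O(\log(mU/\epsilon))$ digits, divided by one basis determinant. By Lemma 4.4, it can be computed exactly in polynomial time with $O(m\log(mU)+\log(1/\epsilon))$ bits. The same holds for $a_j^Ty(u)=a_j^Tc+(Ta_j)^Tu$.

Testing whether $y(u)\in\mathcal P$, maintaining $\mu_{\pm1}$, and testing for an exchange each need only a constant number of such scalars at once. To obtain $q^k$, we find $\|Tp^k\|_\infty$ in one pass over the entries. In a second pass we round the entries of $Tp^k/\|Tp^k\|_\infty$ to $O(\log m)$ digits. We then normalize this short vector to the accuracy required by (8).

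*Oracle calls.* To obtain a $\delta$-answer at an exact point $y\in\mathcal P$, round its coordinates down to multiples of $\delta/4$ and request a $(\delta/4)$-answer at the rounded point. By Assumption 2 and $\|g\|_1\le2$, this is a $\delta$-answer at $y$. The query and the answer take $O(m\log(m/\epsilon))$ bits.

Since $n\ge m$, the total is $O(m\log(nU/\epsilon))$ bits. Every step takes polynomial time, and the number of steps was bounded in subsection 4.2. ∎

### 4.4. Proofs of Theorem 3.5 and Corollary 3.6

We first recall the Lovász extension. Given $y\in\Re^m$, choose an ordering $\pi$ with $y_{\pi(1)}\ge\dots\ge y_{\pi(m)}$, and let $\mathcal S_k:=\{\pi(1),\dots,\pi(k)\}$. Define

$$g_{\pi(k)}:=F(\mathcal S_k)-F(\mathcal S_{k-1}),\qquad\hat F(y):=g^Ty.\tag{15}$$

For submodular $F$, the function $\hat F$ is convex, and $g$ is a subgradient at $y$ [17]. The extension agrees with $F$ at $0$–$1$ vectors. For $y\in[0,1]^m$, the value $\hat F(y)$ is a convex combination of $F(\mathcal S_0),\dots,F(\mathcal S_m)$.

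*Proof of Theorem 3.5.* Let the columns of $A$ be the vectors $e_i$ and the vectors $e_i-e_j$ with $i<j$. This matrix is totally unimodular, and $n=m(m+1)/2$. The function $\hat F$ is linear on the cone of each ordering, and adjacent cones meet in hyperplanes $y_i=y_j$. By Proposition 2.1(d), $\hat F$ has curvature in $\mathcal C_A$.

Let $\Lambda$ be the least power of two with $\Lambda\ge2mM$. Put $f:=\hat F/\Lambda$ on $[0,1]^m$ and $\epsilon:=1/(2\Lambda)$. Since $\|g\|_1\le2mM$ in (15), Assumptions 1 and 2 hold.

Run the algorithm with one special choice. In step (b), let $c^+$ be the indicator vector of the best of the sets $\mathcal S_0,\dots,\mathcal S_m$ determined by $\hat y$. Then $f(c^+)\le f(\hat y)$, as required. Every center is now a $0$–$1$ vector. The output is therefore a set whose value is within $1/2$ of the minimum, and so is a minimizer.

It remains to bound the memory. Put $L:=\log_2(mM)$. All minors of $A$ belong to $\{0,\pm1\}$, and Lemma 4.4 computes them with $O(m\log m)$ bits. Consequently every exact scalar in subsection 4.3 is a binary fraction with $O(L)$ digits.

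We use exact answers and never write down a query point or a subgradient. To process $y(u)$, we sort its coordinates, recomputing them for each comparison, and store only the ordering $\pi$. Whenever a component of $g$ is needed, we recover it from (15) with two evaluations of $F$. The value $f(y(u))$ is accumulated one term at a time.

The stored data then consist of the following:

- a constant number of sets, orderings, bases, and grid vectors, taking $O(m\log m)$ bits;
- a constant number of scalars, taking $O(L)$ bits;
- $2m$ exponents of weights, taking $O(m\log(2L))$ bits by (14).

If $L\le m^2$, then $m\log(2L)=O(m\log m)$. Otherwise $m\log(2L)\le\sqrt L\log(2L)=O(L)$. The total is $O(m\log m+\log M)$. The recomputation adds only a polynomial factor to the time. ∎

*Proof of Corollary 3.6.* We may assume that $l\ge2$, by appending a zero column to $V$ and a unit diagonal entry to $E$. For $z\in\Re^l$, define

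$$\phi(z):=\max_{x\in\mathcal X}\{-(b+Vz)^Tx\}+\tfrac12\|E^{-1}z\|^2.$$

By minimax duality, the optimal value of (10) is $-\min\phi$. The unique minimizer of $\phi$ is $z^*=E^2V^Tx^*$, and $\|z^*\|_\infty\le dU^4$.

Let the columns of $A$ be the unit vectors of $\Re^l$ and the nonzero images under $V^T$ of the listed vectors. The entries of $A$ are bounded by $dU^2$ and can be computed on demand. By Proposition 2.1, $\phi$ has curvature in $\mathcal C_A$.

On the cube $\|z\|_\infty\le dU^4$, the values and the Lipschitz constant of $\phi$ are bounded by a polynomial in $d$, $l$, and $U$. One call to the vertex oracle gives a value and a subgradient. Finally, $\phi$ is strongly convex with modulus $U^{-2}$. Hence minimizing it to accuracy $\epsilon^2/(8U^2)$ determines $\min\phi$, $z^*$, and $V^Tx^*=E^{-2}z^*$ to accuracy $\epsilon/2$. The result follows from Theorem 3.1 after scaling. ∎

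## 5. Concluding remarks

We have shown that the uniform bound for basis preconditioners needs neither a quadratic model nor a barrier function. It holds for the level sets of any convex function whose curvature is carried by the columns of $A$. A basis and $m$ powers of two can then play the role of the dense matrix in a cutting-plane method.

The hypothesis of Theorem 2.2 cannot be weakened much if the conclusion is to survive the addition of linear terms. Suppose that $f$ is twice continuously differentiable, with a positive definite Hessian at an interior point $\hat y$. After rescaling, the small level sets of $f(y)-\nabla f(\hat y)^Ty$ converge to the ellipsoid of that Hessian. If ellipsoids from $\mathcal C$ approximate all of them within a factor $\kappa$, then the Hessian is within a factor $\kappa^2$ of a member of $\mathcal C$.

The effect of finite precision on basis-preconditioned methods was raised as an open issue in [18]. Our analysis is carried out entirely in the bit model, and the inner iterates have only $O(\log m)$ digits per entry. However, we solve with the basis exactly, and we use the relaxation method as the inner solver. Our results therefore say nothing about conjugate gradients in floating-point arithmetic.

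The algorithm is not practical as it stands. Its large exponents come mainly from the factor $m^3$ in Theorem 2.2(b) and from scanning every column in step (d). Finding the best exponents in Theorem 2.2 seems worthwhile in its own right. Theorem 3.5 is polynomial in $\log M$, and we have not proved a strongly polynomial version. Finally, our method needs a known matrix $A$ with polynomially many columns, so it does not settle the question of [28] for arbitrary convex functions.
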